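# Job Delay at Near-Minimum Power Cost in Distributed Data Centers: How Job Sizes Set the Trade-Off

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cost versus delay trade-offs in stochastic network control are usually statements about backlog, which in general must grow like $\log(1/\delta)$ or $\delta^{-1/2}$ as the cost comes within $\delta$ of its minimum. We determine the trade-off for the mean delay of a *job* in distributed data centers with slow server activation and fast speed scaling. We assume i.i.d. prices, Poisson arrivals, and preemptible, fully parallel jobs of known size, each run at one data center. Where the minimum cost is locally affine in the load, we find the optimal order for every size distribution with a finite moment of order above one. Suppose $m\ge1$ data centers must keep working in every optimal allocation. Then the optimal mean number of jobs is $\Theta(\log\log(1/\delta))$ for exponential tails and $m\log^*(1/\delta)+O(1)$ for power-law tails, where $\log^*$ is the iterated logarithm. Where the minimum cost is quadratically curved, we find the optimal order for every size distribution with finite variance. It is $o(\delta^{-1/2})$ whenever sizes are unbounded.

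**Index Terms**—Power management, data center, stochastic optimization, cost-delay trade-off, SRPT, heavy tails

## 1 Introduction

A data center can lower its electricity bill by postponing work until power is cheap. Yao, Huang, Sharma, Golubchik, and Neely [1] study this for a network of data centers that activate servers once per frame of $T$ slots and adjust speeds in every slot. Their algorithm, SAVE, comes within $\delta$ of the minimum cost with backlog $O(1/\delta)$.

The best possible backlog in such problems is well understood. It is of order $\log(1/\delta)$ when the minimum cost is piecewise linear in the load, and of order $\delta^{-1/2}$ when it is strictly curved [2], [3], [4]. The reason is that a cost-efficient system needs a stock of work on hand to fill cheap capacity. These bounds are commonly read as limits on delay.

That reading treats jobs as having comparable sizes. In the MapReduce workload simulated in [1], however, sizes range from 1 to 4,800 tasks, and the largest 4 percent of the jobs contain about 73 percent of the tasks. Such jobs are also highly parallel, so one of them can keep a whole cluster busy. We therefore ask: *how many jobs must be kept waiting in order to operate within $\delta$ of the minimum cost?* By Little's law, this is the question of the optimal mean job delay.

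The answer depends on the tail of the job size distribution. It also depends on whether the load is *flat* (the minimum cost is locally affine) or *curved*. Table 1 gives examples under the assumptions of Section 2.

**TABLE 1.** Optimal mean number of jobs at cost gap $\delta\to0$. Here $m$ is the number of data centers that must keep working.

| Tail $\Pr\{S>x\}$ | Flat load, $m\ge1$ | Curved load |
|---|---|---|
| bounded sizes | $\Theta(\log\frac1\delta)$ | $\Theta(\delta^{-1/2})$ |
| $e^{-\Theta(x^\beta)}$, $\beta>1$ | $\Theta((\log\frac1\delta)^{1-1/\beta})$ | $\Theta(\delta^{-1/2}(\log\frac1\delta)^{-1/\beta})$ |
| $e^{-\Theta(x)}$ | $\Theta(\log\log\frac1\delta)$ | $\Theta(\delta^{-1/2}(\log\frac1\delta)^{-1})$ |
| $e^{-\Theta(x^\beta)}$, $\beta<1$ | $\frac{m}{\log(1/\beta)}\log\log\log\frac1\delta+O(1)$ | $\Theta(\delta^{-1/2}(\log\frac1\delta)^{-1/\beta})$ |
| $\Theta(x^{-\gamma})$ | $m\log^*\frac1\delta+O(1)$, for $\gamma>1$ | $\Theta(\delta^{-(\gamma-2)/(2\gamma-2)})$, for $\gamma>2$ |

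Our contributions are as follows:

- We give an algorithm, BALLAST, that regulates workloads and serves jobs by shortest remaining processing time (SRPT) (Section 3).
- For flat loads and sizes with a finite moment of order above one, we prove matching upper and lower bounds. For the heavy tails in Table 1, they agree up to an additive constant (Theorem 1 and Corollary 1).
- For curved loads and sizes with finite variance, we determine the optimal order (Theorem 2).
- We show that SAVE's own back-end rule, combined with SRPT, is optimal up to an additive constant in one setting: a single data center, a flat load with $m=1$, and power-law sizes with finite variance (Theorem 3).

## 2 Problem Formulation

There are $M$ data centers $D_1,\dots,D_M$. Slots are grouped into frames of $T$ slots, indexed by $k=0,1,\dots$. All rates and costs are measured per frame.

### 2.1 The Workload Model

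Jobs arrive as a Poisson process with $\Lambda$ jobs per frame. Their sizes are i.i.d. copies of a random variable $S\ge1$ and are known on arrival. "Size" always means original size. We assume throughout that
$$\mathbb E S^{\omega}<\infty\quad\text{for some }\omega\in(1,2].$$
The load is $\lambda=\Lambda\,\mathbb ES$. We write $n^\circ(k)$ and $A^\circ(k)$ for the number and total size of the jobs arriving in frame $k$.

### 2.2 The Job Distribution and Server Operation Model

A job may run at any data center, but all of it must run at the same one. The choice may be postponed until the job is first served, and bandwidth is not a constraint. Jobs can be preempted, and one job can use all the capacity of its data center.

At the start of a frame, before seeing that frame's prices, $D_j$ chooses a number of servers $N_j\in\{N_j^{\min},\dots,N_j^{\max}\}$. In each slot, after seeing the current prices, it chooses a speed $b_j$ from a compact subset of $[0,b_{\max}]$ and offers capacity $N_jb_j$. Unused capacity is lost. No data center offers more than $c=Tb_{\max}\max_jN_j^{\max}$ in a frame.

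### 2.3 The Cost Model

The price vector takes finitely many positive values and is independent of the jobs. It is constant on blocks of $T_1$ slots and i.i.d. across blocks, where $T_1$ divides $T$. In each slot, $D_j$ pays its price times $P_j(N_j,b_j)$, where $P_j$ is continuous.

A *frame rule* is a possibly randomized choice of $N_j$, followed by speeds that depend on the prices seen so far in the frame. Its *rate* is the expected capacity it offers. Let $F_j(r)$ be the least expected cost of a rule of rate $r$. The achievable rate-cost pairs form a compact convex set. Hence the minimum is attained, and $F_j$ is continuous and convex on a compact interval.

For a multiplier $q>0$, define
$$g_j=\min_r\,[F_j(r)-qr],\qquad \phi_j(r)=F_j(r)-qr-g_j\ge0,$$
and let $[r_j^-,r_j^+]$ be the zero set of $\phi_j$.

- The load is **flat** if $\sum_jr_j^-<\lambda<\sum_jr_j^+$ for some $q>0$. We then call $D_j$ *base-loaded* if $r_j^->0$, and let $m$ be the number of base-loaded data centers.
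- The load is **curved** if, for some $q>0$, the following hold. Each $\phi_j$ vanishes at a point $r_j$, with $\sum_jr_j=\lambda$. For some $\kappa>0$, we have $\phi_j(r)\ge\kappa(r-r_j)^2$ for all $j$ and $r$. Finally, for one data center, say $D_1$, the point $r_1$ is interior to the domain and $\phi_1(r)=O((r-r_1)^2)$.

### 2.4 The Job Delay Minimization Problem

For a process $Y$, write
$$\langle Y\rangle=\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb EY(k).$$
A policy is *admissible* if it is causal, possibly randomized, and its expected unfinished work at frame $k$ is $o(k)$. The system starts empty. Let $f_{av}$ be the average cost per frame, and let $f^*$ be its infimum over admissible policies.

Let $J(k)$ be the number of unfinished jobs at the start of frame $k$. Then $\langle J\rangle/\Lambda$ is, to within one frame, the mean job delay given by Little's law. Every job is counted for its entire stay. We study
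$$J^*(\delta)=\inf\{\langle J\rangle:\ \text{admissible policies with } f_{av}\le f^*+\delta\}$$
as $\delta\to0$, with the system fixed. The letter $K$ denotes constants that depend only on the system and may change from line to line.

### 2.5 Model Discussion

The server and cost models are those of [1]. Poisson arrivals, ample bandwidth, and one data center per job follow the experimental setup of that paper. We drop its assumption of bounded arrivals. We also weaken its stability condition, since sizes may have infinite variance.

The two classes of load cover almost everything for the usual power models. Let $\lambda_0$ be the sum of the largest minimizers of the $F_j$, and let $\lambda_{\max}$ be the largest total rate.

**Proposition 1.** *All but finitely many loads in $(\lambda_0,\lambda_{\max})$ are flat or curved in each of the following cases:*

1. *the sets of speeds are finite;*
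2. *speeds range over $[0,b_{\max}]$ and, as in [1], $P_j(N,b)=N(u_j+w_jb^\alpha)$ with $u_j,w_j>0$ and $\alpha>1$.*

**Proof.** As $q$ ranges over $(0,\infty)$, the intervals $[\sum_j r_j^-,\sum_j r_j^+]$ cover $(\lambda_0,\lambda_{\max})$. In case 1, each $F_j$ is piecewise linear. The intervals then have only finitely many distinct endpoints, and every other load is flat.

In case 2, the best speed at price $p$ is $\min\{b_{\max},(q/(\alpha w_jp))^{1/(\alpha-1)}\}$. The best $N_j$ jumps from $N_j^{\min}$ to $N_j^{\max}$ at one value of $q$. So, apart from finitely many $q$, the minimizing rate $r_j(q)$ is unique and smooth, and it is either locally constant or has positive derivative.

Outside a finite set, a load therefore lies strictly inside a jump, in which case it is flat, or equals $\sum_jr_j(q)$ at a smooth point where some $r_j'(q)>0$. Since $F_j'$ is the inverse of $r_j(\cdot)$, the local Lipschitz property of each $r_j(\cdot)$ gives the quadratic lower bounds. The positive derivative gives the quadratic upper bound. □

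## 3 The BALLAST Algorithm

### 3.1 BALLAST's Control Algorithms

Let $W_j(k)$ be the unfinished work at $D_j$ at the start of frame $k$. From these workloads, BALLAST computes routing rates $\lambda_j(k)$ that sum to $\lambda$ and service rates $\mu_j(k)$. It then acts as follows.

- *Front-end routing.* Each job arriving in frame $k$ is assigned independently to $D_j$ with probability $\lambda_j(k)/\lambda$. The assigned jobs form *batch* $k$, which is delivered at the start of frame $k+1$.
- *Back-end server management.* $D_j$ runs a cheapest frame rule of rate $\mu_j(k)$.
- *Job scheduling.* $D_j$ serves its jobs in SRPT order.

If $A_j(k)$ is the size of the batch and $C_j(k)$ is the offered capacity, then
$$W_j(k+1)=(W_j(k)-C_j(k))^++A_j(k).\tag{1}$$

*Rates for a flat load.* The parameter is a level $L\ge c$. Choose $r_j=r_j^-+\vartheta(r_j^+-r_j^-)$, with a common $\vartheta\in(0,1)$ such that $\sum_jr_j=\lambda$. Data centers with $r_j=0$ receive no jobs and run at rate zero, and we ignore them.

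Call $D_j$ *flexible* if $r_j^-<r_j^+$ and *rigid* otherwise, and label them so that $D_1$ is flexible. Fix $\eta>0$ such that $(M+1)\eta$ is at most every positive number among $r_j$, $r_j-r_j^-$, and $r_j^+-r_j$. Set $L_j=L$ if $D_j$ is base-loaded and $L_j=c$ otherwise. Say that $D_j$ is *low* when $W_j(k)<L_j$.

- A rigid data center uses $\mu_j=r_j$. It receives $\lambda_j=r_j+\eta$ when low and $\lambda_j=r_j-\eta$ otherwise.
- A flexible data center uses $\mu_j=r_j^-$ when low and $\mu_j=r_j^+$ otherwise. It receives $\lambda_j=r_j$, except that $D_1$ receives $\lambda-\sum_{j\ne1}\lambda_j$.

Thus $\phi_j(\mu_j)=0$ and $\lambda_j\ge\eta$ at all times. The drift $\lambda_j-\mu_j$ is at least $\eta$ when $D_j$ is low and at most $-\eta$ otherwise.

*Rates for a curved load.* The parameter is a small $\varepsilon>0$, and we again ignore data centers with $r_j=0$. Assume $\mathbb ES^2<\infty$, and put
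$$\sigma^2=\mathbb E(A^\circ+c)^2,\qquad v_j=\frac{\sigma^2+1}{W_j(k)+c_0}-\varepsilon .$$
For $j\ne1$, set $\lambda_j=r_j+v_j$ and $\mu_j=r_j$. Set $\lambda_1=\lambda-\sum_{j\neq1}\lambda_j$ and $\mu_1=\lambda_1-v_1$. Then $\lambda_j-\mu_j=v_j$ for every $j$.

Fix $c_0\ge2c$ large enough that, for all small $\varepsilon$, we have $\lambda_j\ge r_j/2$ and $\mu_1=r_1-\sum_jv_j$ lies where the quadratic upper bound on $\phi_1$ holds.

### 3.2 Properties of BALLAST

BALLAST needs the system statistics to set its rates, but it never selects particular jobs to hold back. SRPT does that automatically.

For a flat load, the intuition is as follows. The workload falls a depth $y$ below $L$ with frequency about $e^{-\theta y}$, for some $\theta>0$. A job that supplies the work at that depth is rarely touched, so it can be of a size that rarely arrives. Under a power law, that size is exponential in $y$. Each additional job therefore exponentiates the depth covered, and about $\log^*L$ jobs cover depth $L$.

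## 4 BALLAST: Design and Performance Analysis

### 4.1 Algorithm Design

We first express the cost gap of an arbitrary admissible policy as an average of nonnegative terms. Let $\mathcal G_k$ be generated by the policy's random seed, all arrivals and sizes (past and future), and the prices before frame $k$. Let $f_j(k)$, $C_j(k)$, and $U_j(k)$ be the cost, offered capacity, and work done at $D_j$ in frame $k$. A bar denotes conditional expectation given $\mathcal G_k$. Define the *loss*
$$\xi_j(k)=\bar f_j(k)-q\bar U_j(k)-g_j,\qquad \xi(k)=\sum_j\xi_j(k).$$

**Lemma 1.** *Every admissible policy satisfies $f_{av}=q\lambda+\sum_jg_j+\langle\xi\rangle$ and*
$$\xi_j(k)\ge\phi_j(\bar C_j(k))+q\,(\bar C_j(k)-\bar U_j(k))\ge0.\tag{2}$$
*Under BALLAST, $\mathbb E\xi_j(k)=\mathbb E\phi_j(\mu_j(k))+q\,\mathbb E(C_j(k)-W_j(k))^+$.*

**Proof.** The prices in frame $k$ are independent of $\mathcal G_k$. Given $\mathcal G_k$, the behavior of $D_j$ in that frame is therefore a frame rule. Hence $\bar f_j\ge F_j(\bar C_j)$, which gives (2). Admissibility makes the average work done converge to $\lambda$, which gives the formula for $f_{av}$. Under BALLAST, the expected cost is $\mathbb EF_j(\mu_j)$ and $U_j=\min(C_j,W_j)$. □

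We show below that BALLAST makes $\langle\xi\rangle$ arbitrarily small. Consequently $f^*=q\lambda+\sum_jg_j$, and $\langle\xi\rangle$ is exactly the cost gap.

Next, consider one queue obeying (1), and drop the index $j$. We use Schrage's theorem [7]: for any release times and sizes on one preemptive server, SRPT minimizes the number of unfinished jobs at every time. The theorem applies to a varying capacity after time is measured in cumulative capacity.

For a set $X$ of jobs, let $X[s]$ be the total size of its members in batches $s,s+1,\dots$.

**Lemma 2.** *Fix a frame $t$, a number $d\ge0$, and a set $X$ of jobs from batches before $t$. Suppose that*
$$X[s]+d\ge W(t)-W(s)\quad\text{for all }s<t.$$
*Then, under SRPT, $J(t)\le|X|+d+c+1$.*

**Proof.** Add to $X$ the $\lceil d+c\rceil$ most recent jobs outside it, or all of them if there are fewer. Call the result $X'$. Sizes are at least one. So, for each $s$, either $X'$ contains all of batches $s,\dots,t-1$, or $X'[s]\ge W(t)-W(s)+c$. By (1),
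$$\sum_{u=s}^{t-1}A(u)-\sum_{u=s+1}^{t-1}C(u)\le W(t)-W(s)+c .$$
In either case, the left side becomes nonpositive when $X'$ is removed from the input. The maximum of these expressions over $s$ is the workload at frame $t$ of a queue fed only by the jobs outside $X'$. Some schedule therefore finishes all those jobs before frame $t$, and Schrage's theorem gives $J(t)\le|X'|$. □

The best choice of $X$ is governed by a recursion. For $z\ge0$, let
$$x(z)=\sup\{x:\Pr\{S\ge x\}\ge e^{-z}\}.$$
This function is nondecreasing and satisfies
$$\Pr\{S>x(z)\}\le e^{-z}\le\Pr\{S\ge x(z)\},\qquad 1\le x(z)\le e^z\,\mathbb ES.\tag{3}$$
For $a>0$, define
$$z_0=0,\qquad z_{i+1}=z_i+a\,x(z_i),\qquad \nu_a(Z)=\min\{i:z_i\ge Z\}.\tag{4}$$

**Lemma 3.** *Consider a queue obeying (1) and served by SRPT, with $0\le C(k)\le c\le L$. Let $\mathcal H_k$ be the history before frame $k$. Suppose that:*

1. *each job arriving in frame $k$ joins batch $k$ independently, with an $\mathcal H_k$-measurable probability of at least $\pi_0>0$;*
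2. *$\mathbb E[A(k)-C(k)\mid\mathcal H_k]$ is at least $\eta$ when $W(k)<L$, and at most $-\eta$ when $W(k)>L$.*

*Then $\mathbb EW(k)=o(k)$. Moreover, there are $\theta,K>0$, independent of $L$, such that, with $a=\theta/8$,*
$$\limsup_{k\to\infty}\Pr\{W(k)<L-y\}\le Ke^{-\theta y}\quad(y\ge0),\qquad \langle J\rangle\le\nu_a(aL)+K.\tag{5}$$

**Proof.** See Appendix A. □

### 4.2 Performance Bounds

**Theorem 1 (Flat Loads).** *Suppose the load is flat, with $m$ base-loaded data centers. There are constants $a,a',K>0$ such that, for all small $\delta$,*
$$m\,\nu_{a'}\!\left(\log\tfrac1\delta\right)-K\ \le\ J^*(\delta)\ \le\ m\,\nu_{a}\!\left(\log\tfrac1\delta\right)+K.$$
*BALLAST attains the upper bound.*

**Proof.** See Appendix B. □

For $m=0$, the optimal delay stays bounded as $\delta\to0$. Below, $\log^*y$ is the number of times the natural logarithm must be applied to bring $y$ to at most one.

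**Corollary 1.** *Suppose the load is flat and $m\ge1$.*

1. *For every size distribution allowed in Section 2.1, $J^*(\delta)=\Theta(\nu_1(\log\frac1\delta))$ and $J^*(\delta)\ge m\log^*\frac1\delta-O(1)$.*
2. *If $\Pr\{S>x\}\ge\exp(-(\log x)^s)$ for some $s>0$ and all large $x$, then*
$$J^*(\delta)=m\log^*\tfrac1\delta+O(1).$$
*This includes power-law and lognormal sizes.*
3. *The remaining flat entries of Table 1 hold.*

**Proof.** Since $x(\cdot)$ is nondecreasing, $n$ steps of (4) with multiplier $a$ advance at least as far as one step with multiplier $na$. All the functions $\nu_a$ therefore agree up to constant factors. By (3), $2z_{i+1}\le e^{2z_i}$ once $z_i$ is large. Hence $\nu_a(Z)\ge\log^*Z-O(1)$, which proves part 1.

In part 2, $x(z)\ge\exp(z^{1/s})$ for large $z$. The sequence $u_i=z_i^{1/(2s)}$ then eventually satisfies $u_{i+1}\ge e^{u_i}$. Hence $\nu_a(Z)\le\log^*Z+O(1)$.

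For part 3, bounded sizes give $\nu_a(Z)=\Theta(Z)$. A tail $e^{-\Theta(x^\beta)}$ gives $x(z)=\Theta((1+z)^{1/\beta})$, and there are three cases.

- If $\beta>1$, each step increases $(1+z_i)^{1-1/\beta}$ by $\Theta(1)$.
- If $\beta=1$, each step increases $\log(1+z_i)$ by $\Theta(1)$.
- If $\beta<1$, then $\log z_{i+1}=\beta^{-1}\log z_i+O(1)$, so $\nu_a(Z)=\log\log Z/\log(1/\beta)+O(1)$. □

For curved loads, define
$$\rho(x)=\Lambda\,\mathbb E[S;\,S>x],\qquad \Psi(\varepsilon)=\sum_{i\ge0}\frac{2^{-i}}{\varepsilon+\rho(2^i)} .$$

**Theorem 2 (Curved Loads).** *Suppose the load is curved and $\mathbb ES^2<\infty$. Then $J^*(\delta)=\Theta(\Psi(\sqrt\delta))$, and BALLAST attains this order. In particular, $J^*(\delta)=o(\delta^{-1/2})$ whenever $S$ is unbounded, and the curved entries of Table 1 hold.*

**Proof.** See Appendix C. □

These results do not contradict the backlog bounds. The same proofs show that the backlog is still $\Omega(\log(1/\delta))$ for a flat load with $m\ge1$, and $\Omega(\delta^{-1/2})$ for a curved load. It is simply concentrated in few jobs.

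### 4.3 Extension to SAVE's Back-End Rule

SAVE's back-end rule [1, (6)–(7)], with the true price distribution, uses in frame $k$ a frame rule that minimizes the expectation of $Vf(k)-W(k)C(k)$. It needs no knowledge of the load or the size distribution.

**Theorem 3 (SAVE with SRPT).** *Suppose $M=1$, the load is flat, and $\mathbb ES^2<\infty$. Deliver each frame's arrivals directly to the back end at the start of the next frame, and use SAVE's back-end rule with SRPT. There is $a>0$ such that, for large $V$,*
$$f_{av}\le f^*+K/V,\qquad\langle|W-qV|\rangle\le K,\qquad\langle J\rangle\le\nu_a(aqV)+K.$$
*If also $m=1$ and the tail is as in Corollary 1, part 2, then $\langle J\rangle=\log^*V+O(1)$. This is within an additive constant of $J^*(K/V)$.*

**Proof.** Put $L=qV\ge c$. The chosen rate $\mu$ minimizes $\phi(r)+r(L-W)/V$. Hence $\mu\le r^-$ when $W<L$, and $\mu\ge r^+$ when $W>L$. Lemma 3 therefore applies, with $\eta=\min(\lambda-r^-,r^+-\lambda)$, and gives the bound on $\langle J\rangle$.

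Capacity is wasted only when $W<c\le L$, and waste only raises the drift of $W$. The conditional drift of $(W-L)^2$ is thus at most $K-2\eta|W-L|$, which gives $\langle|W-L|\rangle\le K$.

Comparing $\mu$ with a zero of $\phi$ gives $\phi(\mu)\le c|W-L|/V$. The last identity of Lemma 1 holds for this policy too, and (5) bounds the average waste by $Ke^{-\theta L}$. So the cost gap is $O(1/V)$. The final claim follows from Corollary 1 and the bound on $\nu_a$ in its proof. □

## 5 Related Work

Earlier work falls into three groups.

The first concerns backlog. Berry and Gallager [2] proved the square-root lower bound. Neely [3], [4] established logarithmic trade-offs for polyhedral problems and extended the square-root law to multiple queues. Huang and Neely [5] proved exponential concentration of the backlog around the scaled multiplier, and the first bound in (5) is a one-dimensional version of their result. Closest in spirit to our work, Huang et al. [6] change only the service order, to LIFO, and obtain delay $O(\log^2(1/\delta))$ for all but a small fraction of packets. Our results differ in two ways: they count every job, and they go below the logarithmic and square-root bounds by using job sizes. To our knowledge, the dependence of the optimal trade-off on the size distribution had not been determined.

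The second group concerns SRPT at a fixed speed. Bansal [8] and Lin, Wierman, and Zwart [9] showed that its heavy-traffic delay depends on the size tail and can grow more slowly than the workload. Theorem 2 is a controlled counterpart of these results, with $\sqrt\delta$ in the role of the spare capacity. Theorem 1 describes a different regime, in which the delay is set by rare shortages of work.

Several of our tools have precedents. Lemma 2 uses the covering view of scheduling, as in Moore [10] and Bansal and Pruhs [11]. The sum over size thresholds in Appendix C is a dyadic relative of the work-integral identity of Scully, Grosof, and Harchol-Balter [12]. The final step of the curved lower bound rests on the fluctuation argument behind the square-root law. Workload-dependent drift control is familiar from [2] and [13].

The third group combines SRPT with speed scaling and proves constant competitive ratios for energy plus flow time [14], [15]. A constant-factor guarantee on that sum does not determine the delay needed as the excess cost tends to zero.

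## 6 Conclusions

In the model studied here, near-minimum power cost requires a large stock of work but can require very few jobs. At a flat load with power-law sizes, the optimal number is $\log^*(1/\delta)+O(1)$ per base-loaded data center, and no allowed size distribution does better by more than an additive constant.

The results have several limitations:

1. They are asymptotic in $\delta$. We have not optimized the constants or run simulations, and a bounded size distribution eventually falls under the first row of Table 1.
2. They concern the mean over jobs. The largest jobs can wait a long time.
3. They rely on known sizes, free preemption, and full parallelism.

Curved loads with infinite-variance sizes, and the finitely many transitional loads, remain open.

## References

[1] Y. Yao, L. Huang, A.B. Sharma, L. Golubchik, and M.J. Neely, "Power Cost Reduction in Distributed Data Centers: A Two-Time-Scale Approach for Delay Tolerant Workloads," *IEEE Trans. Parallel and Distributed Systems*, vol. 25, 2014.

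[2] R.A. Berry and R.G. Gallager, "Communication over Fading Channels with Delay Constraints," *IEEE Trans. Information Theory*, vol. 48, 2002.

[3] M.J. Neely, "Super-Fast Delay Tradeoffs for Utility Optimal Fair Scheduling in Wireless Networks," *IEEE J. Selected Areas in Comm.*, vol. 24, 2006.

[4] M.J. Neely, "Optimal Energy and Delay Tradeoffs for Multiuser Wireless Downlinks," *IEEE Trans. Information Theory*, vol. 53, 2007.

[5] L. Huang and M.J. Neely, "Delay Reduction via Lagrange Multipliers in Stochastic Network Optimization," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[6] L. Huang, S. Moeller, M.J. Neely, and B. Krishnamachari, "LIFO-Backpressure Achieves Near Optimal Utility-Delay Tradeoff," arXiv:1008.4895.

[7] L. Schrage, "A Proof of the Optimality of the Shortest Remaining Processing Time Discipline," *Operations Research*, vol. 16, 1968.

[8] N. Bansal, "On the Average Sojourn Time under M/M/1/SRPT," *Operations Research Letters*, vol. 33, 2005.

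[9] M. Lin, A. Wierman, and B. Zwart, "Heavy-Traffic Analysis of Mean Response Time under Shortest Remaining Processing Time," *Performance Evaluation*, vol. 68, 2011.

[10] J.M. Moore, "An n Job, One Machine Sequencing Algorithm for Minimizing the Number of Late Jobs," *Management Science*, vol. 15, 1968.

[11] N. Bansal and K. Pruhs, "The Geometry of Scheduling," *SIAM J. Computing*, vol. 43, 2014.

[12] Z. Scully, I. Grosof, and M. Harchol-Balter, "The Gittins Policy Is Nearly Optimal in the M/G/k under Extremely General Conditions," *Proc. ACM Measurement and Analysis of Computing Systems*, vol. 4, 2020.

[13] B. Ata, J.M. Harrison, and L.A. Shepp, "Drift Rate Control of a Brownian Processing System," *Annals of Applied Probability*, vol. 15, 2005.

[14] N. Bansal, H.-L. Chan, and K. Pruhs, "Speed Scaling with an Arbitrary Power Function," *Proc. ACM-SIAM SODA*, 2009.

[15] R. Vaze and J. Nair, "Multiple Server SRPT with Speed Scaling Is Competitive," arXiv:1907.09049.

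## Appendix A: Proof of Lemma 3

*Step 1: the workload.* Let $\Delta=W(k+1)-W(k)$, so that $|\Delta|\le A^\circ(k)+c$. The function $G(w)=((w-L)^+)^\omega$ satisfies
$$G(w+\Delta)\le G(w)+G'(w)\Delta+|\Delta|^\omega .$$
Its derivative vanishes for $w\le L$, and the drift of $W$ is negative for $w>L$. Hence $\mathbb EG(W(k))=O(k)$, and so $\mathbb EW(k)=o(k)$.

Choose $B$ with $\mathbb E(A^\circ-B)^+\le\eta/2$. When $W(k)<L$, the variable $Y=C(k)-\min(A(k),B)$ has conditional mean at most $-\eta/2$, and $|Y|\le B+c$. For a small $\theta>0$ depending only on $B$, $c$, and $\eta$, this gives $\mathbb E[e^{\theta Y}\mid\mathcal H_k]\le1-\theta\eta/4$. Also, $W(k+1)\ge W(k)-Y$.

When $W(k)\ge L$, we have $L-W(k+1)\le c$. Combining the two cases,
$$\mathbb Ee^{\theta(L-W(k+1))}\le(1-\theta\eta/4)\,\mathbb Ee^{\theta(L-W(k))}+e^{\theta c}.$$
Iteration and Markov's inequality give the first bound in (5).

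*Step 2: covering the work above $L$.* Put $h(u)=\max(W(u),L)$ and $D(u)=(L-W(u))^+$. Call batch $s<t$ *open at $t$* if $h(u)>h(s)$ for all $s<u\le t$. Let $X_0=X_0(t)$ be the set of jobs in open batches.

Let $\underline h(u)=\min_{u\le v\le t}h(v)$. The increment $\underline h(u+1)-\underline h(u)$ is zero unless batch $u$ is open. If it is open, the increment is at most $h(u+1)-h(u)\le A(u)$. Summing from $s$ to $t-1$ gives
$$X_0[s]\ge h(t)-h(s)\ge W(t)-W(s)-D(s).\tag{6}$$

Batch $s$ stays open until the first $u>s$ with $W(u)\le h(s)$. Until then, $W$ has drift at most $-\eta$. It starts at no more than $h(s)+A(s)$ and undershoots $h(s)$ by at most $c$. By optional stopping, given $\mathcal H_{s+1}$, the expected number of frames at which the batch is open is at most $(A(s)+c)/\eta$. Therefore
$$\langle|X_0|\rangle\le\mathbb E[n^\circ(A^\circ+c)]/\eta\le K.\tag{7}$$

*Step 3: covering the work below $L$.* Use (4) with $a=\theta/8$. Put $x_i=x(z_i)$, $y_i=z_i/a$, and $n=\nu_a(aL)$. Then $y_0=0$, $y_{i+1}=y_i+x_i$, and $y_n\ge L$.

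For $i<n$, let *window $i$* consist of the last $\ell_i=\lceil e^{4z_i}\rceil$ frames before $t$. We take $t\ge\max_i\ell_i$, which does not affect time averages. Call $i$ *good* if both of the following hold:

- (G1) $D(s)\le y_i$ for every $s$ in window $i$.
- (G2) The batches of window $i$ contain more than $|X_0|+i$ jobs of size at least $x_i$.

Go through the good indices in increasing order. For each one, pick a job of size at least $x_i$ from window $i$ that is outside $X_0$ and has not yet been picked. Condition (G2) makes this possible. Let $X$ consist of $X_0$ and the picked jobs, and let $d$ be the sum of $x_i$ over the indices $i<n$ that are not good.

Fix $s<t$. Since $D(s)\le L\le y_n$,
$$D(s)\le\sum_{i<n:\ y_i<D(s)}x_i .$$
If an index $i$ in this sum is good, then (G1) forces $s$ to precede window $i$. The job picked for $i$ then contributes at least $x_i$ to $X[s]$. Together with (6), this gives $X[s]+d\ge W(t)-W(s)$. By Lemma 2,
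$$J(t)\le|X_0|+n+d+c+1.\tag{8}$$

*Step 4: bounding $d$.* By Step 1 and a union bound, the limiting probability that (G1) fails is at most $K\ell_ie^{-\theta y_i}\le Ke^{-4z_i}$.

If (G2) fails, there are two possibilities.

- We have $|X_0|>e^{2z_i}$. By (7), the time-averaged probability of this is at most $Ke^{-2z_i}$.
- The window has at most $e^{2z_i}+z_i/a$ jobs of size at least $x_i$, where we used $i\le z_i/a$. By hypothesis 1 and (3), the number of such jobs stochastically dominates a Poisson variable of mean $\pi_0\Lambda e^{3z_i}$. Chebyshev's inequality bounds the probability by $Ke^{-2z_i}$, with $K$ enlarged to cover small $z_i$.

Using (3) and $z_i\ge ai$, we obtain
$$\langle d\rangle\le K\sum_ix_ie^{-2z_i}\le K\sum_ie^{-ai}\le K.$$
With (7) and (8), this proves the second bound in (5). □

## Appendix B: Proof of Theorem 1

### B.1 Upper Bound

Lemma 3 applies at each data center in use, with level $L_j$ and $\pi_0=\eta/\lambda$. In particular, BALLAST is admissible.

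A data center that is not base-loaded has level $c$, so it holds at most $K$ jobs on average. It offers no capacity when $W_j<c$, so it wastes none.

A base-loaded data center wastes capacity only when $W_j<c$. Lemma 1 and (5) therefore give $\langle\xi\rangle\le Ke^{-\theta(L-c)}$. Take $L=c+\theta^{-1}\log(K/\delta)$. Then $\langle\xi\rangle\le\delta$, and $aL\le\log(1/\delta)$ for small $\delta$. Summing (5) over the data centers proves the bound.

### B.2 Lower Bound

Assume $m\ge1$, and fix an admissible policy with $\langle\xi\rangle\le\delta$. Let $U^{>x}(k)$ be the total work done in frame $k$ on jobs of size above $x$. Then $\langle U^{>x}\rangle\le\rho(x)$.

*Step 1: a base-loaded data center must work or incur loss.* Let $r_0$ be half the smallest positive $r_j^-$. For base-loaded $D_j$, the function $\phi_j$ is bounded away from zero on the part of its domain where $r\le r_0$. Hence there is $\kappa_0\in(0,q]$ with $\phi_j(r)\ge\kappa_0(r_0-r)$ for all $r$. By (2),
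$$\xi_j(k)\ge\kappa_0\,(r_0-\bar U_j(k)).\tag{9}$$

*Step 2: a shortage of small jobs is unlikely.* Let $B_k(x,w)$ be the following event. At the start of frame $k$, there is a set $X$ of at most $m-1$ jobs such that the jobs of size at most $x$ outside $X$ have total remaining work at most $w$.

Put $\ell=\lceil(w+mc+1)/r_0\rceil$. Let $E$ be the event that $B_k(x,w)$ occurs and no job arrives in frames $k,\dots,k+\ell-1$. Then $E\in\mathcal G_k$, and causality gives $\Pr E=e^{-\Lambda\ell}\Pr B_k(x,w)$.

On $E$, for each frame $u$ of this window, let $j(u)$ be the first base-loaded data center that has served no job of $X$ before frame $u$. It exists because $|X|<m$ and each job runs at one data center. The index $j(u)$ is $\mathcal G_u$-measurable.

Data center $j(u)$ can serve a job of $X$ in frame $u$ only if that job receives its first service in frame $u$. This happens in at most $m-1$ frames. So, on $E$,
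$$\sum_uU_{j(u)}(u)\le w+mc+\sum_uU^{>x}(u).$$
Multiply (9), for $j(u)$ and frame $u$, by the indicator of $E$. Sum over the window and take expectations. Since $\ell r_0-w-mc\ge1$, we get
$$\Pr E\le\sum_u\mathbb E\big[\xi(u)/\kappa_0+U^{>x}(u)\big].$$
Now average over $k$. With $\Gamma_0=(\Lambda+1)/r_0$,
$$\langle\mathbf 1_{B(x,w)}\rangle\le\ell e^{\Lambda\ell}\big(\delta/\kappa_0+\rho(x)\big)\le Ke^{\Gamma_0w}\big(\delta+\rho(x)\big).\tag{10}$$

Put $\chi=1-1/\omega$, $\Gamma=2\Gamma_0/\chi$, and $Z=\log(1/\delta)$. Hölder's inequality and (3) give $\rho(x(z))\le Ke^{-\chi z}$. For $0\le z\le Z$, we also have $\delta\le e^{-\chi z}$. By (10), the event $B_k(x(z),z/\Gamma)$ then has time-averaged probability at most $Ke^{-\chi z/2}$.

Let $\Xi=\Xi(k)$ be the least nonnegative integer such that this event fails for every integer $z\in[\Xi,Z]$. Then
$$\langle\Xi\rangle\le K\sum_{z\ge0}(z+1)e^{-\chi z/2}\le K.\tag{11}$$

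*Step 3: counting jobs.* Order the jobs present at the start of frame $k$ by size. Let $\Sigma_n$ be the sum of the $n$ smallest sizes.

Suppose $n\le J(k)$, and $z\in[\Xi,Z]$ is an integer with $z\ge\Gamma\Sigma_n$. Then at least $n+m$ jobs have size at most $x(z)$. Otherwise, those of them beyond the first $n$ would form a set $X$ witnessing $B_k(x(z),z/\Gamma)$. Hence
$$J(k)\ge n+m,\qquad\Sigma_{n+m}\le\Sigma_n+m\,x(z).\tag{12}$$

Define integers $\zeta_0=\Xi$ and $\zeta_{i+1}=\zeta_i+\lceil\Gamma m\,x(\zeta_i)\rceil$. By induction using (12), whenever $\zeta_i\le Z$ we have $J(k)\ge(i+1)m$ and $\Gamma\Sigma_{(i+1)m}\le\zeta_{i+1}$.

Let $z_i$ be the sequence (4) with multiplier $a'=\Gamma m+1$. Then $z_\Xi\ge\Xi$, and monotonicity of $x(\cdot)$ gives $\zeta_i\le z_{\Xi+i}$. Thus $\zeta_i\le Z$ for every $i<\nu_{a'}(Z)-\Xi$, and so
$$J(k)\ge m\,\big(\nu_{a'}(Z)-\Xi(k)\big).$$
Averaging and applying (11) completes the proof. □

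## Appendix C: Proof of Theorem 2

Since $x\rho(x)\le\Lambda\,\mathbb ES^2$, we have
$$2^{-i}/\rho(2^i)\ge1/K\quad\text{for all }i.\tag{13}$$
In particular, $\Psi(\varepsilon)\to\infty$ as $\varepsilon\to0$. Changing $\varepsilon$ by a constant factor changes $\Psi(\varepsilon)$ by at most that factor.

### C.1 Upper Bound

Fix a data center in use and drop its index. Put $Y=W+c_0$ and $\Delta=W(k+1)-W(k)$. Conditionally on the past, $\Delta$ has second moment at most $\sigma^2$. Its conditional mean is $v$ plus the expected waste. The waste is at most $c$ and vanishes unless $W<c$.

The drift of $Y^2$ is therefore at most $K-2\varepsilon Y$. This gives $\mathbb EY(k)^2=O(k)$, so the policy is admissible, and it gives $\langle W\rangle\le K/\varepsilon$.

Since $\Delta/Y\ge-1/2$, and $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, the drift of $\log Y$ is at least
$$\frac vY-\frac{\sigma^2}{Y^2}=\frac1{Y^2}-\frac\varepsilon Y\ge\frac{Y^{-2}-\varepsilon^2}2 .$$
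As $\mathbb E\log Y(k)=o(k)$, it follows that $\langle Y^{-2}\rangle\le\varepsilon^2$. Hence $\langle v^2\rangle\le K\varepsilon^2$. The average waste is also at most $K\varepsilon^2$, because the waste is at most $c(c+c_0)^2Y^{-2}$. Lemma 1 and the quadratic upper bound on $\phi_1$ now give $\langle\xi\rangle\le K\varepsilon^2$.

By Schrage's theorem, it suffices to bound the number of jobs under any one schedule. Let $I=\min\{i\ge0:\rho(2^i)\le\varepsilon\}$. For $i<I$, let class $i$ contain the sizes in $(2^{i-1},2^i]$, and let class $I$ contain all remaining jobs. Give preemptive priority to lower classes, and use FIFO within each class.

For $i<I$, let $Q_i\le Y$ be the work in classes $0,\dots,i$. It obeys (1) with only the jobs of size at most $2^i$ as input. The conditional mean of its input minus capacity is at most $v-\pi_0\rho(2^i)$, where $\pi_0=r_j/(2\lambda)$. Also, $Q_iv\le\sigma^2+1$. The drift of $Q_i^2$ is thus at most $K-2\pi_0\rho(2^i)Q_i$, which gives $\langle Q_i\rangle\le K/\rho(2^i)$.

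Each class has at most one partly served job. Therefore
$$\langle J\rangle\le I+1+K\sum_{i<I}\frac{2^{-i}}{\rho(2^i)}+K\frac{2^{-I}}\varepsilon\le K\Psi(\varepsilon),$$
where (13) absorbs the term $I$. Taking $\varepsilon=\sqrt{\delta/K}$ proves the upper bound.

### C.2 Lower Bound

Fix an admissible policy with $\langle\xi\rangle\le\delta$, and put $\varepsilon=\sqrt\delta\le1$. By (2), the quadratic lower bound on $\phi_j$, and the inequality $y\le\varepsilon+y^2/\varepsilon$,
$$r_j-\bar U_j(k)\le\varepsilon+K\xi_j(k)/\varepsilon .$$
Given $\mathcal G_k$, the expected work done in frame $k$ on jobs of size at most $x$ is therefore at least $\lambda-d(k)$, where
$$d(k)=M\varepsilon+K\xi(k)/\varepsilon+\bar U^{>x}(k)\ge0,\qquad\langle d\rangle\le K_1(\varepsilon+\rho(x)).$$

Let $W_{\le x}(k)$ be the remaining work in these jobs. Over $\ell$ frames, the work done on them cannot exceed $W_{\le x}(k)$ plus all new arrivals. Conditioning on $\mathcal G_k$, which includes those arrivals, gives
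$$W_{\le x}(k)+\sum_{u=k}^{k+\ell-1}\mathbb E[d(u)\mid\mathcal G_k]\ \ge\ \Big(\ell\lambda-\sum_{u=k}^{k+\ell-1}A^\circ(u)\Big)^+ .$$
The positive part is justified because the left side is nonnegative.

The expectation of the right side is at least $\kappa_1\sqrt\ell$ for some $\kappa_1>0$ and all $\ell\ge1$. For large $\ell$, this follows from the central limit theorem and Fatou's lemma, and the expectation is positive for each fixed $\ell$. Hence, with $y=\varepsilon+\rho(x)$,
$$\liminf_{n\to\infty}\frac1n\sum_{k<n}\mathbb EW_{\le x}(k)\ge\kappa_1\sqrt\ell-K_1\ell y .$$
Take $\ell=\lfloor(\kappa_1/(2K_1y))^2\rfloor$ when this is at least one. Otherwise, $1/y$ is bounded by a constant. In both cases, the lower limit is at least $\kappa_2/y-K$ for a constant $\kappa_2>0$.

A job of size $s$ contributes at most $s\sum_{i:\,2^i\ge s}2^{-i}\le2$ to $\sum_i2^{-i}W_{\le2^i}(k)$. Summing over $i$ therefore gives
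$$2\langle J\rangle\ge\kappa_2\Psi(\varepsilon)-K,$$
which proves the lower bound.

### C.3 Evaluating $\Psi$

If $S$ is unbounded, every $\rho(2^i)$ is positive, and dominated convergence gives $\varepsilon\Psi(\varepsilon)\to0$. If $S$ is bounded, $\Psi(\varepsilon)=\Theta(1/\varepsilon)$.

For a tail $e^{-\Theta(x^\beta)}$, put $x_\varepsilon=(\log(1/\varepsilon))^{1/\beta}$. Terms with $2^i$ below a small multiple of $x_\varepsilon$ have $\rho(2^i)\ge\sqrt\varepsilon$, so they total $O(\varepsilon^{-1/2})$. Terms above a large multiple of $x_\varepsilon$ have $\rho(2^i)\le\varepsilon$, so they total $\Theta(1/(\varepsilon x_\varepsilon))$. The terms in between total $O(1/(\varepsilon x_\varepsilon))$.

For a tail $\Theta(x^{-\gamma})$ with $\gamma>2$, we have $\rho(x)=\Theta(x^{1-\gamma})$. Up to constants, the terms grow geometrically until $2^i$ reaches $\varepsilon^{-1/(\gamma-1)}$ and decay geometrically afterward. Hence $\Psi(\varepsilon)=\Theta(\varepsilon^{-(\gamma-2)/(\gamma-1)})$.

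Substituting $\varepsilon=\sqrt\delta$ gives the curved column of Table 1. □
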